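# Sup-Norm Rates for Gaussian Mixtures Using Step Functions: Maximum Likelihood Is Optimal Only in Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *step function likelihood estimator* of Xu, Zhu and Zhang was claimed to converge in supremum norm at rate $n^{-1/2}$. We determine the correct rates for Gaussian location mixtures over a compact parameter set in $\mathbb R^d$. Let $K\sim\log n/\log\log n$. We show that the minimax rate is $K^{d/4}\sqrt{\log K/n}$, and that no estimator has the claimed rate. We then prove that the likelihood estimator has risk $O(K^{(3d-2)/4}\sqrt{\log K/n})$ uniformly over all mixing distributions, which is the minimax rate when $d=1$. Finally, we prove that the exponent $(3d-2)/4$ is exact in every dimension. Maximum likelihood is therefore rate optimal in supremum norm if and only if $d=1$. The results include the nonparametric maximum likelihood estimator over the same parameter set.

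## 1 Introduction

A mixture likelihood is concave in the mixing distribution. Its maximizer is the nonparametric maximum likelihood estimator (NPMLE) [9, 13]. Xu, Zhu and Zhang [19] obtain a finite version by replacing the mixing density with a step function. Their Theorem 2 asserts that the fitted density converges uniformly at rate $O_p(n^{-1/2})$ under a Hölder condition. Its proof uses fixed-dimensional asymptotic normality while the number of steps grows, and we show that the assertion fails for the Gaussian kernel.

Rigorous results for this kernel fall into three groups. The first bounds the Hellinger error of the NPMLE [4, 20, 16]. For a compact interval, Chen and Wu [2] found the minimax squared Hellinger rate and showed that the constrained NPMLE attains it up to a factor $\log\log n$. Wang and Li [18] obtained the sharp rate $(\log n)^d/n$ for the unconstrained NPMLE under sub-Gaussian tails. The second group gives minimax bounds in $L^2$ and Hellinger loss [11, 12]. The third concerns adaptation to finite mixtures [21, 7] and to intervals [6].

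These results do not determine the error in supremum norm. Converting even an optimal Hellinger bound gives only $n^{-1/2}(\log n)^{3d/4+o(1)}$. In this paper we find the exact power of $\log n$, both for the best estimator and for maximum likelihood.

| Power of $\log n$ in $\sqrt n\times$ worst-case sup-norm risk | $d=1$ | general $d$ |
|---|---|---|
| Bound deduced from an optimal Hellinger rate | $3/4$ | $3d/4$ |
| Maximum likelihood, exact (Theorems 2 and 3) | $1/4$ | $(3d-2)/4$ |
| Best estimator, exact (Theorem 1) | $1/4$ | $d/4$ |

Section 2 defines the estimators. Section 3 states the theorems and relates them to earlier work. Section 4 describes what remains open. All proofs are in the supplement that follows the references.

## 2 Density Estimation Using Step Functions

Let $\Theta\subset\mathbb R^d$ be compact with nonempty interior. After a translation, $0$ is an interior point and $|\theta|\le M$ on $\Theta$, where $M\ge1$. Let $\phi$ be the standard normal density and $\phi_\theta=\phi(\cdot-\theta)$. We observe independent $X_1,\dots,X_n$ with density
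$$f_G=\int\phi_\theta\,dG(\theta),$$
where $G$ belongs to the set $\mathcal P(\Theta)$ of probability measures on $\Theta$. If $G$ has density $\mathrm a$, we write $f_{\mathrm a}$; this is $G(x|\mathrm a)$ in [19]. Throughout,
$$K=\lceil\log n/\log\log n\rceil .$$

### 2.1 The Likelihood Functional

The approximation in [19] selects one node in each cell of a partition and optimizes the weights of the nodes. We call a nonrandom compact node set $\Theta_n\subset\Theta$ *fine* if every $\theta\in\Theta$ admits $\pi\in\mathcal P(\Theta_n)$ with
$$\Big|\int(\theta'-\theta)\,d\pi(\theta')\Big|+\int|\theta'-\theta|^2\,d\pi(\theta')\le C_0n^{-3/5}.\tag{1}$$
There are three main examples.

- Any partition into cells of diameter $O(n^{-3/5})$ gives a fine set.
- For a cube, a lattice of spacing $O(n^{-3/10})$ containing the vertices is fine. Thus $o(n)$ nodes suffice when $d\le3$.
- The choice $\Theta_n=\Theta$ gives the NPMLE.

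Fix a fine sequence. The *likelihood estimator* $\hat f$ is any measurable choice of $f_H$, $H\in\mathcal P(\Theta_n)$, that maximizes $\sum_i\log f_H(X_i)$ to within an additive error of $1$.

### 2.2 A Projection Estimator

Let $D=8K$ and $\mathcal V=\{\phi p:\ p\text{ a polynomial of degree at most }D\}$. Let $\mathsf K$ be the kernel of the orthogonal projection of $L^2(dx)$ onto $\mathcal V$, and set $\bar f=n^{-1}\sum_i\mathsf K(\cdot,X_i)$. The *projection estimator* $\check f$ minimizes $\|f_H-\bar f\|_\infty$ over $H\in\mathcal P(\Theta_n)$. This is a second convex problem in the same weights.

## 3 Statistical Properties of the Estimators

We address three questions.

1. What is the best possible rate in supremum norm?
2. How fast does the likelihood estimator converge?
3. In which dimensions is it optimal?

The constants $c,C>0$ below depend only on $d$, $\Theta$ and $C_0$, and $n$ is sufficiently large.

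### 3.1 The Best Possible Rate

**Theorem 1.** *Let $r_n=K^{d/4}\sqrt{\log K/n}$. With the infimum over all estimators,*
$$c\,r_n\le\inf_{\tilde f}\sup_{G\in\mathcal P(\Theta)}\mathbb E_G\|\tilde f-f_G\|_\infty\le\sup_{G\in\mathcal P(\Theta)}\mathbb E_G\|\check f-f_G\|_\infty\le Cr_n .$$
*Moreover, for every sequence of estimators $\tilde f_n$ there is a fixed Lipschitz density $\mathrm a$ on $\Theta$ under which $\sqrt n\|\tilde f_n-f_{\mathrm a}\|_\infty$ is not bounded in probability.*

Lipschitz densities satisfy the Hölder condition of [19], so the last statement disproves the rate asserted there. The proof uses Hermite perturbations, as in [11, 12], with the classical testing method for supremum loss [8].

### 3.2 Convergence Rate of the Likelihood Estimator

**Theorem 2.** *For every $d\ge1$,*
$$\sup_{G\in\mathcal P(\Theta)}\mathbb E_G\|\hat f-f_G\|_\infty\le CK^{(3d-2)/4}\sqrt{\log K/n}.$$
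*For $d=1$ this is the minimax rate $(\log n\,\log\log n)^{1/4}/\sqrt n$.*

No regularity of $G$ is needed. The proof starts from polynomial truncation, as in [4], the first-order conditions of [13], and the local quadratic expansion of the likelihood, which is discussed for this model in [7, Section 2.1]. The new step is Lemma 3. For every $G$, the estimation error equals a linear statistic plus a remainder controlled by only $O(K^{d-1}\log K)$ noise coordinates.

### 3.3 The Role of the Dimension

**Theorem 3.** *Let $d\ge2$. There are $G_n\in\mathcal P(\Theta)$ such that, with probability tending to one under $G_n$,*
$$\|\hat f-f_{G_n}\|_\infty\ge\frac{c\,K^{(3d-2)/4}}{\sqrt n\,(\log K)^{5+d/2}} .$$

Together, the three theorems give
$$\frac{\text{worst-case risk of }\hat f}{\text{minimax risk}}=(\log n)^{(d-1)/2+o(1)},$$
and this ratio is bounded exactly when $d=1$.

The loss comes from the nonnegativity of the weights. We place $G_n$ on a hypersurface $\{P=0\}$. The estimator can fit many noise coordinates by moving mass off the hypersurface, and every such move increases the mean of $P^2$. We choose $P$ so that this one-sided error concentrates near a single point of the sample space.

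## 4 Last Comments

For $d\ge2$, the bounds in Theorems 2 and 3 differ by a factor of order $(\log\log n)^{(d+11)/2}$, which we have not removed. The distribution in Theorem 3 depends on $n$, and the rate at a fixed $G$ can be better; finite mixtures have parametric error [21]. We do not treat other kernels or nodes placed at the observations.

---

# Supplement: Proofs

Constants may change from line to line. Put $\rho=K^{d+1}$. We repeatedly use $\dim\mathcal V\le CK^d$, $K\log K\sim\log n$ and $e^{CK}=n^{o(1)}$.

Fix $G$ and write $f=f_G$. We use a reference density $f_0$ in one of two settings:
$$f_0=f,\qquad\text{or}\qquad f_0=\phi\ \text{ and }\int|\theta|^2dG\le n^{-1/5}.$$
The second setting is needed only for Theorem 3. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal H=L^2(dx/f_0)$. Then $\|h\|_2\le\|h\|$ and $\langle h,f_0\rangle=\int h$. For all $H\in\mathcal P(\Theta)$,
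$$|\log(f_H/\phi)|\le C(1+|x|),\qquad|f/f_0-1|\le n^{-1/10}e^{C(1+|x|)}.\tag{2}$$
By (1), Taylor's formula and convexity, each $f_H$ is within $Cn^{-3/5}$ of the mixtures on $\Theta_n$, both in $\mathcal H$ and in supremum norm.

## A. The Minimax Rate

Define
$$\phi_\theta^j(x)=\phi(x)e^{-|\theta|^2/2}\sum_{i\le j}\frac{(\theta\cdot x)^i}{i!},\qquad\Gamma(x)=e^{C(K+\sqrt K|x|)}.$$
The quantities $\|f\Gamma\|$, $\|f\Gamma\|_\infty$, $\mathbb E\Gamma(X_1)^4$ and $\sup_{|x|\le C\sqrt{\log n}}\Gamma$ are all $n^{o(1)}$.

**Lemma 1.** *(a) For $\theta\in\Theta$ and $j\in\{D-1,D\}$, we have $|\phi_\theta-\phi^j_\theta|\le n^{-3}f\Gamma$. For $h\in\mathcal V$, we have $|h|\le\|h\|f\Gamma$.*

*(b) There is a set $\mathcal X$ of at most $K^C$ points such that every $h\in\mathcal V$ satisfies*
$$\|h\|_\infty+K^{-1/2}\|\nabla h\|_\infty\le CK^{d/4}\|h\|_2,\qquad\|h\|_\infty\le\max_{\mathcal X}|h|+\|h\|_2/\rho .$$

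*Proof.* (a) The Taylor remainder of $e^{\theta\cdot x}$ is at most $(M/\sqrt K)^{j+1}e^{(\sqrt K+M)|x|}$, and $(M/\sqrt K)^{D}=n^{-4+o(1)}$. For $h=\phi p$, (2) gives $\|h\|^2\ge e^{-CK}\int_{[-\sqrt K,\sqrt K]^d}p^2$. Expanding $p$ in Legendre polynomials on this cube yields $|p(x)|\le e^{CK}(1+|x|/\sqrt K)^D\|h\|$. Both claims now follow from (2).

(b) The space $\mathcal V$ is spanned by the Hermite functions of degree at most $D$. On it, the operators $\partial_i$ and $x_i$ raise the degree by at most one and have $L^2$ norm $O(\sqrt K)$. Apply the scaled Sobolev inequality
$$\|h\|_\infty\le CK^{d/4}\sum_{|\alpha|\le d}K^{-|\alpha|/2}\|\partial^\alpha h\|_2$$
to $h$, $\partial_ih$ and $x_ih$. This proves the first bound. It also shows that a grid of mesh $K^{-C}$ in a ball of radius $K^C$ can serve as $\mathcal X$. □

**Proof of Theorem 1.** *Upper bound.* By Lemma 1(b), $\|\mathsf K(x,\cdot)\|_2\le CK^{d/4}$. Hence $\mathsf K(x,X_1)$ has variance and absolute value at most $CK^{d/2}$. Also $\mathbb E\|\bar f-\mathbb E\bar f\|_2^2\le CK^d/n$. Bernstein's inequality on $\mathcal X$ gives $\mathbb E\|\bar f-\mathbb E\bar f\|_\infty\le Cr_n$, and Lemma 1 gives $\|\mathbb E\bar f-f\|_\infty\le1/n$. Finally, $\|\check f-f\|_\infty\le2\|\bar f-f\|_\infty+Cn^{-3/5}$.

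*Lower bound.* Let $\mathsf h_j$ be the orthonormal polynomials of $N(0,1)$. Uniformly on $[0,1]$ [17, Section 8.22],
$$\mathsf h_j(x)=(2/\pi j)^{1/4}e^{x^2/4}\{\cos(x\sqrt j-j\pi/2)+o(1)\}.$$
Let $m=\lfloor c_0K\rfloor$ with $c_0$ small, and $\mathsf k(x,y)=\sum_{j<m}\mathsf h_j(x)\mathsf h_j(y)$. On $[0,1]$ we get $\mathsf k(x,x)\asymp\sqrt m$. The Christoffel–Darboux formula gives $|\mathsf k(x,y)|\le C/|x-y|$. For $1\le j\le m^{1/4}$ put
$$p_j(x)=m^{-d/4}\Big\{\mathsf k(jm^{-1/4},x_1)\prod_{i\ge2}\mathsf k(0,x_i)-1\Big\}.$$
Then $\int p_j\phi=0$ and $\int p_j^2\phi\le C$. Evaluation at $(jm^{-1/4},0,\dots,0)$ shows that $\|\phi(p_j-p_{j'})\|_\infty\ge cm^{d/4}$ for $j\ne j'$.

Write $\phi p_j=\sum_{1\le|\alpha|\le dm}c_{j\alpha}\partial^\alpha\phi$, where $|c_{j\alpha}|\le C$. Take a smooth probability density $\chi$ supported in $|\theta|\le1/K$ with $\|\partial^\alpha\chi\|_\infty\le K^{C(|\alpha|+1)}$ for $|\alpha|\le K$. A rescaling of the bump $e^{-1/(1-|\theta|^2)}$ has this property. Set $\sigma_j=\sum_\alpha c_{j\alpha}\partial^\alpha\chi$. Then $\int\sigma_j=0$, and $\|\sigma_j\|_{C^1}\le n^{1/4}$ if $c_0$ is small.

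We have $\phi*\sigma_j=(\phi p_j)*\chi$. By Lemma 1(b), these functions are $cK^{d/4}$-separated in supremum norm. In $L^2(1/\phi)$, a unit directional derivative has norm $\sqrt{i+1}$ on $\phi$ times polynomials of degree at most $i$. Expanding the translation in its Taylor series therefore gives $\int(\phi*\sigma_j)^2/\phi\le C$.

Let $\mathrm a_0$ be any Lipschitz density on $\Theta$ with $\mathrm a_0(0)>0$; constants in this paragraph may depend on it. Integration over a small centered ball gives $f_{\mathrm a_0}\ge c\phi$. The functions $\mathrm a_j=\mathrm a_0+c_1\sqrt{\log K/n}\,\sigma_j$ are densities, and $n\chi^2(f_{\mathrm a_j}\|f_{\mathrm a_0})\le Cc_1^2\log K$. For small $c_1$, Fano's inequality gives, for every estimator,
$$\max_j\mathbb P_{\mathrm a_j}\big(\|\tilde f-f_{\mathrm a_j}\|_\infty\ge cr_n\big)\ge1/2 .\tag{3}$$

*A fixed density.* The Lipschitz densities that are positive at $0$ form a Baire space under the Lipschitz norm. For each integer $i$, consider those $\mathrm a$ for which $\mathbb P_{\mathrm a}(\sqrt n\|\tilde f_n-f_{\mathrm a}\|_\infty>i)\le1/4$ for all $n\ge i$. This set is closed by Fatou's lemma. It has empty interior by (3), because $\mathrm a_j\to\mathrm a_0$ in Lipschitz norm, uniformly in $j$. Hence some $\mathrm a$ belongs to none of these sets. □

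## B. The Upper Bound for Maximum Likelihood

We prepare Theorem 2 with two lemmas. Define the random element $Z\in\mathcal V$ by
$$\langle Z,h\rangle=n^{-1/2}\sum_i\Big(\frac{h(X_i)}{f(X_i)}-\int h\Big),\qquad h\in\mathcal V .$$
By (2) and Lemma 1(a), $\int h^2/f=(1+O(n^{-1/11}))\|h\|^2$ on $\mathcal V$. Thus
$$\tfrac12\|h\|^2-\langle h,f_0\rangle^2\le\mathbb E\langle Z,h\rangle^2\le2\|h\|^2,\qquad h\in\mathcal V.\tag{4}$$
Truncation to $|X_i|\le C\sqrt{\log n}$ and Bernstein's inequality give
$$\mathbb P(|\langle Z,h\rangle|>y\|h\|)\le2e^{-y^2/8}+n^{-2},\qquad y\ge0.\tag{5}$$
By projection onto $\mathcal V$, both (5) and the upper bound in (4) hold for all $h\in\mathcal H$.

Let $\mathcal C=\{\sqrt n(f_H-f):H\in\mathcal P(\Theta)\}$. This is a compact convex set containing $0$. Let $u$ be the projection of $Z$ onto $\mathcal C$, and put $\hat u=\sqrt n(\hat f-f)$.

**Lemma 2.** *On an event $\Omega$ of probability at least $1-1/n$,*
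$$\|Z\|\le\rho,\qquad|\langle Z,f\rangle|\le1/n,\qquad\|\hat u-u\|\le2 .$$

*Proof.* Let $(e_j)$ be an orthonormal basis of $\mathcal V$. Define $\Omega$ by three conditions: $\max_i|X_i|\le C\sqrt{\log n}$; $\|Z\|\le\rho$; and the empirical Gram matrix of the functions $e_j/f$ is within $n^{-1/12}$ of the identity in operator norm. Its probability is as claimed by (5), Lemma 1(a) and Hoeffding's inequality after truncation. Replacing $f$ by $\int\phi_\theta^DdG\in\mathcal V$ and using Lemma 1(a) gives $|\langle Z,f\rangle|\le1/n$.

Every $h\in\mathcal C$ differs from an element of $\mathcal V$ by at most $2n^{-5/2}f\Gamma$. If $\|h\|\le2\rho$, then on $\Omega$ we have $|h(X_i)/f(X_i)|\le n^{o(1)}$. Uniformly in such $h$,
$$\Lambda(h):=\sum_i\log\Big(1+\frac{h(X_i)}{\sqrt nf(X_i)}\Big)=\langle Z,h\rangle-\tfrac12\|h\|^2+o(1).$$
Since $\|u\|\le\rho$, the projection inequality gives $\Lambda(h)\le\Lambda(u)-2+o(1)$ for all $h\in\mathcal C$ with $\|h-u\|=2$.

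Some mixture on $\Theta_n$ corresponds to a point within $Cn^{-1/10}$ of $u$. Therefore $\Lambda(\hat u)\ge\Lambda(u)-1-o(1)$. By concavity, this inequality holds along the segment from $u$ to $\hat u$. The segment thus contains no point at distance $2$ from $u$. □

Put $\Delta=\langle Z-u,u\rangle\ge0$, and define
$$q=u-Z+c_*f_0,\qquad c_*=\Delta/\sqrt n-\langle u-Z,f\rangle,\qquad q(\theta)=\langle q,\phi_\theta\rangle .$$
For every $H\in\mathcal P(\Theta)$, the projection inequality gives
$$\sqrt n\int q(\theta)\,dH=\Delta+\langle u-Z,\sqrt n(f_H-f)\rangle\ge0 .\tag{6}$$
In particular, $q(\theta)\ge0$ on $\Theta$ and $\sqrt n\int q(\theta)\,dG=\Delta$. On $\Omega$ we have $\|u-Z\|\le\rho$ and $\Delta\le\rho^2$. We also have $|c_*|\le n^{-1/11}$, by (2) and the identity $\langle u,f\rangle=\langle u,f-f_0\rangle$.

**Lemma 3.** *There is a nonrandom orthogonal decomposition $\mathcal V=\mathcal V_+\oplus\mathcal V_0\oplus\mathcal V_-$ with $\dim\mathcal V_0\le CK^{d-1}\log K$ such that, on $\Omega$,*
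$$2\Delta+\|u-Z_+\|^2\le\|Z_0\|^2+1 .$$
*Here subscripts denote the corresponding projections.*

*Proof.* Define $A:\mathcal V\to\mathcal V$ by $A(\phi p)=\phi\,\partial_1p$. We first show that $A$ expands most directions.

We have $\|\phi p\|^2=\int p^2e^{-V}$, where $V=\log(f_0/\phi^2)$ satisfies $|\partial_1V-x_1|\le M$. Cut $[-5M,5M]$ into a fixed number of short intervals. Require $p$ to vanish whenever $x_1$ is an endpoint of one of them. This imposes at most $m=O(K^{d-1})$ linear conditions.

Fix the other coordinates. If the intervals are short enough, Poincaré's inequality gives $\int(\partial_1p)^2e^{-V}\ge4M^2\int p^2e^{-V}$ on each of them. On $[5M,\infty)$ the same bound follows from
$$4M\int p^2e^{-V}\le\int p^2\,\partial_1V\,e^{-V}=2\int p\,\partial_1p\,e^{-V}$$
and the Cauchy–Schwarz inequality. The other half-line is symmetric. Thus $A$ has at most $m$ singular values below $2M$. Consequently there is $A'$ with $\|A'\|\le1/(2M)$ and $\operatorname{rank}(I-A'A)\le m$.

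Let $\mathcal K$ be the closure of the bounded symmetric convex set
$$\Big\{\sqrt n\int\phi_\theta^D\,d\sigma:\ |\sigma|\le H\text{ for some }H\in\mathcal P(\Theta)\text{ with }\sqrt n\|f_H-f\|\le\rho\Big\},$$
where $\sigma$ ranges over signed measures. Since $A\phi_\theta^D=\theta_1\phi_\theta^{D-1}$, every point of $A\mathcal K$ is within $1/n$ of $M\mathcal K$. Let $d_j$ be the least distance within which a $j$-dimensional subspace approximates all of $\mathcal K$. The identity $h=(I-A'A)h+A'Ah$ gives
$$d_{j+m}\le d_j/2+1/n .$$

John's theorem, applied in the span of $\mathcal K$, gives an ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal K\subset\rho\,\mathcal E$. Its semiaxes $s_1\ge s_2\ge\cdots\ge0$ satisfy $s_{j+1}\le d_j\le\rho s_{j+1}$. Hence only $O(m\log K)$ of them lie in $[\rho^{-4},\rho^4]$. Let $\mathcal V_0$ be the span of these axes, $\mathcal V_+$ the span of the longer axes, and $\mathcal V_-$ the remaining part of $\mathcal V$.

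By (6) and $q(\theta)\ge0$, we have $|\langle q,h\rangle|\le3\rho^2$ on $\mathcal K$. Thus $\|(u-Z)_+\|\le4\rho^{-2}$. Write $u=\sqrt n(f_H-f)$ and take $\sigma=(H-G)/2$, which satisfies $|\sigma|\le(H+G)/2$. This shows that $u$ is within $1/n$ of $2\mathcal K$, so $\|u-u_+-u_0\|\le3\rho^{-3}$. It follows that
$$2\Delta=2\langle Z_0-u_0,u_0\rangle+o(1)\le\|Z_0\|^2-\|u_0\|^2+o(1),$$
while $\|u-Z_+\|^2=\|u_0\|^2+o(1)$. □

**Proof of Theorem 2.** Take $f_0=f$. By Lemmas 1–3, on $\Omega$,
$$\|\hat u\|_\infty\le\max_{\mathcal X}|Z_+|+CK^{d/4}(\|Z_0\|+1).$$
Each $Z_+(x)$ equals $\langle Z,h_x\rangle$ for a nonrandom $h_x$ of norm at most $CK^{d/4}$. By (5), the maximum has expectation at most $CK^{d/4}\sqrt{\log K}$ on $\Omega$. By (4), $\mathbb E\|Z_0\|^2\le CK^{d-1}\log K$. The complement of $\Omega$ contributes at most $1/n$ to the risk, because $\|\hat f-f\|_\infty\le1$. □

## C. The Lower Bound for Maximum Likelihood

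From now on, $d\ge2$ and $f_0=\phi$. We construct the hypersurface, study two associated projections, choose $G_n$, and then prove Theorem 3.

The Bargmann map $h\mapsto(z\mapsto\langle h,\phi_z\rangle)$ [1] identifies $\mathcal H$ with a space of entire functions with real coefficients. In this space the monomials are orthogonal, $\|z^\alpha\|^2=\alpha!$, and
$$\|h\|^2=\pi^{-d}\int_{\mathbb C^d}|h(z)|^2e^{-|z|^2}dz .$$
The norm is rotation invariant. The subspace $\mathcal V$ becomes the polynomials of degree at most $D$. We use this representation below, except that $\|u\|_\infty$ retains its original meaning. If $u=\sqrt n(f_H-f)$, then
$$\langle u,h\rangle=\sqrt n\int h\,d(H-G).\tag{7}$$

Put $\|h\|_\tau=\|h(\tau\,\cdot)\|$. Its logarithm is convex in $\log\tau$. With the pairing defined coefficientwise,
$$|h(z)|\le\|h\|_\tau e^{|z|^2/2\tau^2},\quad\|h\|_{\tau/2}\le C\sup_z|h(z)|e^{-|z|^2/2\tau^2},\quad|\langle h,h'\rangle|\le\|h\|_\tau\|h'\|_{1/\tau}.\tag{8}$$
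Statements about a *fixed* $\tau$ hold for $n\ge n_0(\tau)$. The constants $C$ in the factors $e^{CK}$ do not depend on $\tau$.

### C.1 The Hypersurface

Choose an even integer $t\asymp K/\log^2K$, and put
$$k=12t,\quad\ell=dk,\quad W=\frac{\ell}{2t}=6d,\quad\delta=k^{-3},\quad\epsilon=k^{-(5W-1)/2}.$$
Note that $k^{Ck}=e^{o(K)}$.

Write $z=(z',z_d)$. Choose orthonormal coordinates $y_1,\dots,y_d$ with $z_d=(y_1+\dots+y_d)/\sqrt d$. Then $\sqrt d\,y_i-z_d$ is a linear function of $z'$. With $i(j)\equiv j\pmod d$, define
$$x_j=\sqrt d\,y_{i(j)}-j\delta,\qquad F_*=\prod_{j=0}^{\ell-1}x_j,\qquad F=d^{\ell/2}(y_1\cdots y_d)^k,$$
$$T=\sum_{i=t}^{2t}\frac{(-z'\cdot z'/4)^i}{i!}\ \sum_{j=0}^t\frac{(-z_d^2/4)^j}{j!},\qquad\psi=\exp\Big(-\frac{t\,z\cdot z}{2(t+1)}\Big).$$

The polynomials $e_{ij}=(-z'\cdot z'/2)^i(-z_d^2/2)^j/(i!\,j!)$ are orthogonal. In rising-factorial notation,
$$\|e_{ij}\|^2=\frac{((d-1)/2)_i}{i!}\frac{(1/2)_j}{j!}\asymp(i+1)^{(d-3)/2}(j+1)^{-1/2}.$$
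We have $\psi=\sum(t/(t+1))^{i+j}e_{ij}$ and $T^2=\sum\pi_{ij}e_{ij}$, where
$$\pi_{ij}=\mathbb P\big(B_i,\,i-B_i\in[t,2t]\big)\,\mathbb P\big(B_j,\,j-B_j\le t\big),\qquad B_i\sim\mathrm{Bin}(i,\tfrac12).$$
These coefficients vanish unless $i\le4t$ and $j\le2t$. They exceed $1/2$ when $5t/2\le i\le3t$ and $j\le t$. Hence
$$\|\psi\|^2\asymp\|T^2\|^2\asymp\langle\psi,T^2\rangle\asymp t^{d/2}.\tag{9}$$

Let $\eta>0$ be a small constant, fixed in Lemma 7. Let $R$ be the positive multiple of $T$ with $\|R^2\|=\eta\|F^2\|$, and set
$$P=\frac{F_*+R}{\|F^2\|^{1/2}},\qquad S=\{\theta\in\Theta:P(\theta)=0\}.$$
Then $0\in S$ and $\deg R=k/2$. Also $\|F^2\|=e^{O(k)}k^\ell$ and $R=e^{O(k)}k^{\ell/2}T$.

**Lemma 4.** *(a) On $\mathbb C^d$, $|P(z)|\le e^{Ck+|z|^2}$. If $|z_d|\ge C(|z'|+\sqrt k)$, then $|P(z)|\ge1$.*

*(b) The set $S$ lies in $Q=\{z\in\mathbb R^d:|z'|\le C\epsilon,\ |z_d|\le Ck^{-2}\}$. We have $|\nabla P|\ge e^{-K}$ on $S$, and $\operatorname{dist}(\theta,S)\le e^{CK}|P(\theta)|$ on $\Theta$.*

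*(c) For real $|z'|\le c\epsilon$ and each $0\le j<\ell$, the polynomial $P(z',\cdot)$ has a real zero within $\delta/4$ of $j\delta$.*

*Proof.* (a) We have $|F_*|\le C^\ell(1+|z|)^\ell$ and $|R|\le e^{Ck}k^{\ell/2}(1+|z|/\sqrt k)^{k/2}$. In the stated region, $|F_*|\ge(|z_d|/2)^\ell\ge2|R|$. Both claims follow.

(b) Write $T=(z'\cdot z')^t\varrho/(4^tt!)$. The factor $\varrho$ and its derivatives converge locally uniformly to those of $e^{-z_d^2/4}$. So on $\Theta$,
$$R\ge0,\qquad R^{1/2t}\asymp k^{-2W}|z'|/\epsilon,\qquad|\partial_dR|\le CR,\qquad z'\cdot\nabla'R=(2t+O(|z'|))R .$$

Suppose $|z_d|\ge C(|z'|+k^{-2})$. Then all $x_j$ have the same sign and modulus at least $k^{-2}$. Since $\ell$ is even, $F_*+R\ge k^{-2\ell}$. In the opposite case, $|F_*|^{1/2t}\le C(|z'|+k^{-2W})$. If moreover $|z'|\ge C\epsilon$, then $F_*+R\ge R/2\ge k^{-Ck}$. Thus $P\ge e^{-o(K)}$ on $\Theta\setminus Q$.

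At a point of $Q$, let $x_j$ be the factor of smallest modulus, and let $Y$ be the product of the other factors. Each of these has modulus at least $\delta/3$. Hence $|Y|\ge k^{-Ck}$ and $|\nabla Y/Y|\le Ck^4$. The function $\Xi=(F_*+R)/Y=x_j+R/Y$ satisfies
$$\partial_d\Xi=1+O(k^4|R/Y|),\qquad z'\cdot\nabla'\Xi=O(\epsilon)+(2t+O(\epsilon k^4))R/Y .$$
Use the first identity when $|R/Y|\le ck^{-4}$, and the second otherwise. In either case $|\nabla\Xi|\ge1/2$. Therefore $|P|+|\nabla P|\ge e^{-o(K)}$ on $Q$.

By (a), the second derivatives of $P$ are at most $e^{o(K)}$ on bounded sets. If $|P(\theta)|\le e^{-4K}$, then $\theta\in Q$, and the line through $\theta$ in the gradient direction meets $S$ within distance $2e^K|P(\theta)|$. For larger $|P(\theta)|$, the distance bound follows from $0\in S$.

(c) The values of $F_*$ at $z_d=(j\pm\frac14)\delta$ have opposite signs. Their moduli are at least $(c\delta)^\ell j!\,(\ell-1-j)!\ge(c'k^{-2})^\ell$. This exceeds $R$ when $|z'|/\epsilon$ is small enough. □

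Take a product grid with $K+1$ equally spaced points per side in a centered cube of side $c\epsilon$ in $\mathbb R^{d-1}$. Let $\mathcal N\subset S$ consist of the $\ell$ zeros above each grid point. Put $\tau_0=\epsilon/\sqrt K$. Call an entire function *reduced* if it is a polynomial of degree less than $\ell$ in $z_d$.

**Lemma 5.** *(a) Every entire $h$ has a unique expression $h=h_0+Ph_1$ with $h_1$ entire and $h_0$ reduced. We call $h_0$ its remainder. For fixed $\tau\le1$,*
$$\|h_0\|_{c\tau}+\|h_1\|_{c\tau}+\|Ph\|_{c\tau}\le e^K\|h\|_\tau .$$
*In particular, $\|Pp\|\le e^{CK}\|p\|$ for polynomials $p$ of degree at most $K$.*

*(b) A reduced $h$ and its derivatives of order at most two are bounded on $2Q$ by $e^{CK}\|h\|_{\tau_0}$. A reduced polynomial $p$ of degree at most $K$ satisfies $\|p\|_{\tau_0}\le e^{CK}\max_{\mathcal N}|p|$.*

*(c) Let $h$ be reduced and $0\le m\le K$. Suppose $\|h\|_c\le e^{CK}$ and $\max_{\mathcal N}|h|\le e^{CK}\tau_0^m$. Then $\|h\|_\tau\le e^{C'K}\tau^m$ for all $\tau\in[\tau_0,c]$.*

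*Proof.* (a) As a polynomial in $z_d$, $P$ has degree $\ell$ and constant leading coefficient. The Weierstrass division formula gives
$$h_1(z)=\frac1{2\pi i}\oint_{|\zeta|=C(|z|+\sqrt k)}\frac{h(z',\zeta)\,d\zeta}{P(z',\zeta)(\zeta-z_d)} .$$
By Lemma 4(a) and (8), the functions $h_1$, $h_0$ and $Ph$ are bounded by $\|h\|_\tau e^{C(k+|z|^2)/\tau^2}$. Apply (8) again, using $k=o(K)$.

(b) For the first claim, apply (8) to the coefficient of each power of $z_d$, on the complex ball $|z'|\le C\epsilon$. Then use $\tau_0^{-\ell}=e^{o(K)}$ and Cauchy's estimates. For the second claim, apply Lagrange interpolation first in $z_d$ and then in $z'$. It bounds the coefficient of $z'^\alpha z_d^j$ by $e^{CK}\epsilon^{-|\alpha|}\max_{\mathcal N}|p|$. Now use $\alpha!\,j!\le K^{|\alpha|+j}$.

(c) The part of $h$ of degree above $K$ has $\tau_0$-norm at most $(\tau_0/c)^K\|h\|_c$. Applying (b) to this part and to the remaining polynomial gives $\|h\|_{\tau_0}\le e^{C'K}\tau_0^m$. The claimed bound also holds at $\tau=c$, and log-convexity gives it in between. □

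### C.2 Two Projections

We begin with some norm estimates. If $\alpha\le\alpha'$ coordinatewise, then $\|y^\alpha s\|\le\|y^{\alpha'}s\|$. Since $\sum_{j<\ell}j\delta=O(1/k)$, expanding $F_*$ gives
$$\|(F_*^j-F^j)s\|\le Ck^{-1}\|F^js\|,\qquad j=1,2.\tag{10}$$

Write $R=\sum R_\alpha y^\alpha$, where every $\alpha_i\le k/2$. Apply Cauchy's estimate on the torus $|y_i|^2=2\alpha_i$, together with $|R|^2\le\|R^2\|e^{|y|^2/2}$. Stirling's formula then gives $R_\alpha^2\sqrt{(2\alpha)!}\le k^C\|R^2\|$. We also have
$$\alpha!\le\sqrt{(2\alpha)!},\qquad(\alpha_i+k)!^2\le(3/4)^{k/2}(2\alpha_i)!\,(2k)! .$$
Summing over $\alpha$ and using (10), we obtain
$$\|R\|\le e^{Ck}\|F\|,\qquad\|F_*R\|=o(\|F^2\|).\tag{11}$$

For a real polynomial $E$, the adjoint of multiplication by $E$ is $E(\partial)$. Leibniz's rule gives the Newman–Shapiro identity [14],
$$\|Es\|^2=\sum_\alpha\|(\partial^\alpha E)(\partial)s\|^2/\alpha!\,.$$
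Keeping the terms with $|\alpha|=\deg E$ gives $\|Es\|\ge\|E_0\|\,\|s\|$, where $E_0$ is the top homogeneous part of $E$.

For $j=1,2$, let $\mathcal I_j$ be the closure of the polynomial multiples of $P^j$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal I_j$. The last inequality shows that $\Pi_jh=P^jL_jh$ for a bounded operator $L_j$ on $\mathcal H$.

**Lemma 6.** *For fixed $\tau\le1$ and $j=1,2$, we have $\|\Pi_jh\|_\tau+\|L_jh\|_\tau\le e^K\|h\|_\tau$.*

Both operators therefore extend by continuity to functions with $\|h\|_\tau<\infty$. Taylor approximation shows that $L_j(P^js)=s$ and $\Pi_j(P^js)=P^js$ whenever $\|s\|_{2\tau}<\infty$.

*Proof.* We use the weighting method of Combes and Thomas [3]. Let $E=P^j$, and let $E_i$ be its homogeneous part of degree $j\ell-i$. Put $K'=K/\log K$. We claim that, for a polynomial $s$ containing only degrees above $K'$,
$$\sum_{i\ge1}\tau^{-i}\|E_is\|\le o(1)\|E_0s\|.\tag{12}$$

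The terms from $F_*^j-F^j$ contribute $O(1/k)\|E_0s\|$, as in (10). Every monomial $y^\alpha$ in a term involving $R$ has all $\alpha_i\le jk-k/2$. For $|\gamma|>K'$ it satisfies
$$\frac{\|y^{\alpha+\gamma}\|^2/\|y^\alpha\|^2}{\|E_0y^\gamma\|^2/\|E_0\|^2}=\prod_{i=1}^d\prod_{m=\alpha_i+1}^{jk}\frac m{m+\gamma_i}\le(Ck/K')^{k/2}.$$
By (11), these terms contribute at most $e^{Ck}\tau^{-2\ell}(Ck/K')^{k/4}\|E_0s\|$. Since $k/K'\to0$, (12) follows.

Let $U'$ multiply homogeneous parts of degree $m$ by $\tau^{(m-K')_+}$. Let $U$ multiply them by $\tau^{(m-j\ell-K')_+}$. Define $T_\pm s=U^{\pm1}(E\,U'^{\mp1}s)$. For any polynomial $s$, let $s_>$ be its part of degree above $K'$. By (12),
$$\|T_\pm s-Es\|\le o(1)\|E_0s_>\|\le o(1)\|Es\|.$$
For the second inequality, note that by (12) the part of $Es$ of degree above $K'+j\ell$ has norm at least $(1-o(1))\|E_0s_>\|$.

Now let $Es$ be the projection of $h$ onto $E$ times the polynomials of degree at most $J$, and put $s'=U's$. Testing against $EU'^2s$ gives $\langle T_+s',T_-s'\rangle=\langle Uh,T_-s'\rangle$. Hence $\|Es'\|\le2\|Uh\|$, and so
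$$\|Es\|_\tau\le\|T_+s'\|\le3\|Uh\|,\qquad\|s\|_\tau\le\|s'\|\le2\|Uh\|/\|E_0\|.$$
Here $\|E_0\|\ge e^{-Ck}$ and $\|Uh\|\le\tau^{-K'-2\ell}\|h\|_\tau=e^{o(K)}\|h\|_\tau$. Let $J\to\infty$. □

Let $\psi_*$ be the part of $\psi$ of degree at most $K/\sqrt{\log K}$. The expansion of $\psi$ in the $e_{ij}$ gives, for fixed $\tau\le1$,
$$\|\psi-\psi_*\|\le K^Ce^{-c\log^{3/2}K}\le\rho^{-2},\qquad\|\psi_*\|_{1/\tau}\le e^{o(K)}.\tag{13}$$

**Lemma 7.** *Let $\eta$ be small enough. The coefficient of $y^\gamma$ in $L_2h$ has modulus at most $2(2k)^{-|\gamma|/2}\|h\|$. In particular, $|L_2h|\le3\|h\|$ on $\Theta$. Moreover, $L_2\psi_*\ge ct^{d/4}$ on $\Theta$.*

*Proof.* Let $E=P^2$ and $E_0=F^2/\|F^2\|$. Gauss's summation formula gives, for $0\le m\le3k/2$,
$$\sum_{g\ge0}\prod_{i=1}^g\frac{m+i}{2k+i}=\frac{2k}{2k-m-1}\le5 .$$
So if $Y$ has degree at most $3k/2$ in each $y_i$, then
$$\sum_\gamma\frac{\|Yy^\gamma\|^2}{\|E_0y^\gamma\|^2}\le5^d\|Y\|^2 .$$
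The left side is the squared Hilbert–Schmidt norm of the map $E_0s\mapsto Ys$. By (10) and (11), $Es$ is the sum of $E_0s$, a term of norm $o(1)\|E_0s\|$, and the term $R^2s/\|F^2\|$, whose norm is at most $5^{d/2}\eta\|E_0s\|$.

The product $R^2y^\gamma$ is orthogonal to all multiples of $E_0$ unless $\gamma_1\ge k$. For $m\le k$, the terms with $g\ge k$ in Gauss's sum total $O((2/3)^k)$. Hence the projection of $R^2s/\|F^2\|$ onto the multiples of $E_0$ has norm $o(1)\|E_0s\|$. With $C$ independent of $\eta$, we conclude that
$$|\langle Es,Es'\rangle-\langle E_0s,E_0s'\rangle|\le C\eta^2\|E_0s\|\,\|E_0s'\|.$$

For small $\eta$ this gives $\|E_0s\|\le2\|Es\|$. The coefficient bound follows because $\|E_0y^\gamma\|^2\ge(2k)^{|\gamma|}$. Taking $s'=1$ gives $|s(0)-\langle Es,E\rangle|\le C\eta^2\|Es\|$. Together with the coefficient bound, this yields
$$|L_2h(\theta)-\langle h,E\rangle|\le C\eta^2\|h\|,\qquad\theta\in\Theta .$$
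Finally, $E=E_0+R^2/\|F^2\|+o(1)$ in norm, and $\langle\psi,E_0\rangle\ge0$ because $dk$ is even. By (9) and (13), $L_2\psi_*\ge(c\eta-C\eta^2-o(1))\|\psi\|$ on $\Theta$. Fix $\eta$ so that $c\eta-C\eta^2>0$. □

### C.3 The Mixing Distribution

Define $\kappa_\theta$ by $\langle h,\kappa_\theta\rangle=L_1h(\theta)$. For $\theta\in S$, this vector lies in $\mathcal I_1$ and is orthogonal to $\mathcal I_2$. For $w>0$ and a finite measure $\nu$ on $S$, put
$$\lambda=K^{(d-1)/2}\log K,\qquad\omega_w(\theta)=\frac{|\theta|^2}w+\frac{2\lambda}{\sqrt n},\qquad\Sigma_\nu=\int\kappa_\theta\otimes\kappa_\theta\,d\nu .$$
Define $\mu$ by $w=\tau_0^{-\mu}$. If $n^b\le w\le n^{1/4}$ for a fixed $b>0$, then $cbK\le\mu\le K$. Let $\nu_0$ be the uniform measure on $\mathcal N$ with total mass $w/2$.

**Lemma 8.** *There are a constant $b>0$, a number $w\in[n^b,n^{1/4}]$ and a measure $\nu$ on $S$ with $\int\omega_w\,d\nu\le1$ such that $\Sigma=\Sigma_\nu$ and $N=\operatorname{tr}\Sigma(I+\Sigma)^{-2}$ satisfy*
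$$\frac{cK^{d-1}}{\log^3K}\le N\le CK^d,\qquad\|(I+\Sigma)^{-1}\kappa_\theta\|^2\le N\omega_w(\theta)\quad(\theta\in S).$$

*Proof.* We follow the equivalence argument for optimal designs [10]. The functional $\Phi(\nu)=\operatorname{tr}\Sigma_\nu(I+\Sigma_\nu)^{-1}$ is concave and weakly continuous. Let $\Phi^*(w)$ be its maximum under the constraint $\int\omega_wd\nu\le1$. Let $\Sigma$ and $N_w$ correspond to a maximizer. For every feasible $\nu'$, optimality gives
$$\operatorname{tr}(I+\Sigma)^{-2}\Sigma_{\nu'}\le N_w .$$
Point masses give the bound on $\kappa_\theta$. Since $\omega_{2w}\ge\omega_w/2$, concavity also gives
$$\Phi^*(2w)\le\Phi^*(w)+N_w .\tag{14}$$

We next show that, for fixed $b$, large $n$ and $n^b\le w\le n^{1/4}$,
$$c\ell\mu^{d-1}\le\Phi^*(w)\le C\ell\mu^{d-1},\tag{15}$$
with constants independent of $b$.

The measure $\nu_0$ is feasible. For a reduced polynomial $p$ of degree at most $\mu/4$, Lemma 5 gives $\|Pp\|\le e^{CK}w^{1/4}\max_{\mathcal N}|p|$. Hence
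$$\langle\Sigma_{\nu_0}Pp,Pp\rangle=\int p^2d\nu_0\ge\|Pp\|^2 .$$
Thus $\Sigma_{\nu_0}$ has at least $c\ell\mu^{d-1}$ eigenvalues of size at least $1$. This proves the lower bound.

For the upper bound, let $\|h\|=1$. On $S$, the function $L_1h$ equals its remainder. By Lemma 5, the part of this remainder of degree above $\mu$ has $\tau_0$-norm at most $e^{CK}/w$. That part vanishes at $0$, so it is at most $e^{CK}|\theta|/w$ on $Q$. Therefore $\kappa_\theta$ is within $e^{CK}|\theta|/w$ of a fixed subspace of dimension at most $C\ell\mu^{d-1}$. Taking the trace over this subspace and its complement gives $\Phi(\nu)\le C\ell\mu^{d-1}+e^{CK}/w$ for feasible $\nu$. This proves (15).

Since $d\ge2$, a small enough $b$ gives $\Phi^*(n^{1/4})-\Phi^*(n^b)\ge c\ell K^{d-1}$. Sum (14) over the $O(\log n)$ values $w=2^jn^b\le n^{1/4}$. One of them has $N_w\ge c\ell K^{d-1}/\log n\ge cK^{d-1}/\log^3K$. Finally, $N_w\le\Phi^*(w)\le CK^d$. □

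Fix these choices and write $\omega=\omega_w$. Let $G=G_n$ be $n^{-1/2}(\lambda\nu+\nu_0)$ with the remaining mass placed at $0$. This is a probability measure on $S$, because $\lambda\nu(S)\le\sqrt n/2$. Moreover,
$$\sqrt n\int|\theta|^2dG\le2\lambda w,\tag{16}$$
so Section B applies with $f_0=\phi$.

Define
$$B=\Sigma(I+\Sigma)^{-2},\qquad v=BZ,\qquad r=L_1v,\qquad g(\theta)=\langle(I+\Sigma)^{-2}Z,\kappa_\theta\rangle .$$
Then $v=\int g(\theta)\kappa_\theta\,d\nu=Pr$ and $L_2v=0$.

**Lemma 9.** *For fixed $\tau\le1$, we have $\|v\|_{1/\tau}\le e^{CK}\tau^{-\mu/2}\|Z\|$. With probability tending to one,*
$$\langle Z,v\rangle\ge N/3,\qquad\int g^2d\nu\le N\log K,\qquad r^2\le CN\omega\log K\ \text{ on }S .$$

*Proof.* For the first claim, $Z$ may be any element of $\mathcal H$. Both $\|v\|$ and $\|g\|_{L^2(\nu)}$ are at most $\|Z\|$. For a polynomial $h$, let $h_0$ be the remainder of $L_1h$. Then $\langle v,h\rangle=\int h_0g\,d\nu$, and Lemmas 5 and 6 give $\|h_0\|_{c\tau}\le e^{2K}\|h\|_\tau$. Let $p$ be the part of $h_0$ of degree at most $\mu/2$. We have
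$$\Big|\int pg\,d\nu\Big|=|\langle v,Pp\rangle|\le e^{CK}\tau^{-\mu/2}\|Z\|\,\|h\|_\tau .$$
By Lemma 5(b), $|h_0-p|\le e^{CK}\tau^{-\mu/2}w^{-1/2}|\theta|\,\|h\|_\tau$ on $S$. Also $\int|\theta||g|\,d\nu\le\sqrt w\|Z\|$. Duality proves the claim.

Apply this claim to the normalized monomials of degree above $D$, with a small fixed $\tau$. It shows that the trace of $B$ over $\mathcal V^\perp$ is $o(1)$. By (4), $\mathbb E\langle Z,BZ\rangle\ge N/2-2$.

The vector $Z$ is a normalized sum of independent centered vectors whose norms have fourth moment $n^{o(1)}$. Since $0\le B\le I$, expanding the variance gives $\operatorname{Var}\langle Z,BZ\rangle\le8N+o(1)$. Chebyshev's inequality proves the first probability bound. The second follows from Markov's inequality and
$$\mathbb E\int g^2d\nu\le2\operatorname{tr}\Sigma(I+\Sigma)^{-4}\le2N .$$

For the third, write $r(\theta)/\sqrt{N\omega(\theta)}=\langle Z,b_\theta\rangle$, where $b_\theta$ is the projection of $B\kappa_\theta/\sqrt{N\omega(\theta)}$ onto $\mathcal V$. Lemma 8 gives $\|b_\theta\|\le1$. The coordinates of $B\kappa_\theta$ in an orthonormal basis $(e_j)$ of $\mathcal V$ are $(L_1Be_j)(\theta)$. These functions have norm at most $e^K$, so on $\Theta$ they are within $n^{-3}$ of their Taylor polynomials of degree $D$. Treat $(N\omega)^{-1/2}\le n^{1/4}$ as one more variable. Each $b_\theta$ is then within $1/n$ of the image of a fixed polynomial map of degree $D+1$ in $d+1$ variables.

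We use Warren's bound, in the form that allows zero signs [15]: $J$ real polynomials of degree at most $m$ in $d+1$ variables realize at most $(CJm)^{d+1}$ sign vectors. It follows that, inside the ball of radius $2$, this image meets at most $K^C$ cells of a coordinate grid of mesh $\rho^{-2}$. So $\{b_\theta:\theta\in S\}$ has a $2/\rho$-net of size $K^C$. Apply (5) on the net, and use $\|Z\|\le\rho$. □

### C.4 Proof of Theorem 3

Write $u=\sqrt n(f_H-f)$, and put
$$\hat\nu=\sqrt nH,\qquad\beta=\int P^2d\hat\nu .$$
We work on the event on which $\Omega$ and the conclusions of Lemma 9 hold, together with
$$\Delta\le\lambda^2,\qquad\sup_\Theta|L_2Z|\le\log K,\qquad|\langle Z,\psi_*-\Pi_2\psi_*\rangle|\le t^{d/4}\log K.$$
This event has probability tending to one. Indeed, apply (4) and Markov's inequality, using Lemma 3 for the first bound, the coefficient bound of Lemma 7 for the second, and (9) for the third.

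By (7) and (16),
$$\beta=\langle u,P^2\rangle\le2\rho,\qquad\int\omega\,d\hat\nu\le2\lambda+\frac{2\lambda w+\langle u,z\cdot z\rangle}w\le5\lambda .$$
Since $\mu\ge cK$, we can fix $\tau$ so small that each of the finitely many quantities $e^{CK}\tau^{\mu/2}$ below is at most $e^{-K}$.

*Step 1: bounding $\langle u,v\rangle$.* Divide $r=r_0+Pr_1$ as in Lemma 5(a). On $\mathcal N$, Lemma 9 gives $|r_0|=|r|\le K^Cw^{-1/2}$. By Lemma 5(c),
$$\|r_0\|_{\tau'}\le e^{CK}\tau'^{\,\mu/2},\qquad\tau_0\le\tau'\le c .$$
Taking $\tau'=K^{-1/2}$ and using (8) shows that $|\nabla r_0|\le n^{-c}$ for $|\theta|\le M$. Next, $L_2v=0$ gives $r_1=-L_2(Pr_0)$. Lemmas 5 and 6 then give $\|r_1\|_\tau\le e^{-K}$, so $|r_1|\le Ce^{-K}$ on $\Theta$.

Compare a point $\theta\in\Theta$ with its nearest point in $S$. The function $\sqrt\omega$ is $w^{-1/2}$-Lipschitz, so Lemmas 4(b) and 9 give
$$|r(\theta)|\le C\sqrt{N\omega(\theta)\log K}+\rho^{-2}|P(\theta)| .$$
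By the Cauchy–Schwarz inequality,
$$|\langle u,v\rangle|=\Big|\int Pr\,d\hat\nu\Big|\le C\sqrt{N\lambda\beta\log K}+1 .\tag{17}$$

*Step 2: $q$ is almost a multiple of $P^2$.* Dividing twice gives $q=q_0+Pq_1+P^2s$, with $q_0$ and $q_1$ reduced. All three functions have $c$-norm at most $e^{CK}$. By (6) and the definition of $G$,
$$\int q\,d\nu\le\Delta/\lambda\le\lambda,\qquad\max_{\mathcal N}|q|\le K^C/w .$$
Lemma 5 gives $\|q_0\|_\tau\le e^{CK}\tau^\mu$. It also bounds $q_0$ and its first two derivatives on $2Q$ by $e^{CK}/w$.

The function $q$ is nonnegative on a fixed ball around $0$, where its second derivatives are at most $C\rho$. On $S$ we have $q=q_0\le e^{CK}/w$. Taylor's formula therefore gives $|\nabla q|\le e^{CK}w^{-1/2}$ on $S$; this is Glaeser's argument [5]. Since $\nabla q=\nabla q_0+q_1\nabla P$ on $S$, it follows that $|q_1|\le e^{CK}w^{-1/2}$ there.

By Lemma 5, the function $q_1$ and its first two derivatives are at most $e^{CK}w^{-1/2}$ on $2Q$, and $\|q-P^2s\|_\tau\le e^{CK}\tau^{\mu/2}$. Lemma 6 now gives
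$$\|q-\Pi_2q\|_\tau+\|L_2q-s\|_\tau\le e^{-K}.\tag{18}$$

For $h\in\mathcal I_2$, (7) and Lemma 7 give $|\langle u,h\rangle|=|\int P^2L_2h\,d\hat\nu|\le3\beta\|h\|$. Thus $\|\Pi_2u\|\le3\beta$, and $|L_2u|\le9\beta$ on $\Theta$. Since $q=u-Z+c_*$, (18) yields
$$s^*:=1+\sup_\Theta|s|\le C(\beta+\log K).$$

*Step 3: bounding $\langle q,v\rangle$.* For $\theta\in S$, put
$$\xi=\frac{\nabla P(\theta)}{|\nabla P(\theta)|^2},\qquad\varphi_\theta(x)=q(\theta+x\xi).$$
For $|x|\le w^{-1/4}$, the point $\theta+x\xi$ lies in $2Q$. On this range $\varphi_\theta\ge0$, and the bounds of Step 2 give $\varphi_\theta''(x)=2s(\theta)+O(e^{CK}w^{-1/4})\le2s^*$. Since $|\varphi_\theta'(0)|\le e^{CK}w^{-1/2}$, we may take $x=-\varphi_\theta'(0)/(2s^*)$ in Taylor's formula. This gives
$$\varphi_\theta'(0)^2\le4s^*q(\theta).\tag{19}$$

We have $\varphi_\theta'(0)=q_1(\theta)+\zeta(\theta)$, where $\zeta=\xi\cdot\nabla q_0$. By Lemma 4(b) and Step 2,
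$$|\zeta(0)|\le e^{CK}/w,\qquad|\zeta(\theta)-\zeta(0)|\le e^{CK}|\theta|/w\quad(\theta\in S).$$
Moreover, $|\int g\,d\nu|=|\langle v,P\rangle|\le e^{CK}$ and $\int|\theta||g|\,d\nu\le\rho\sqrt w$. Therefore $\int\zeta g\,d\nu=o(1)$.

By (8), Step 2 and Lemma 9, $|\langle q_0,v\rangle|\le e^{CK}\tau^{\mu/2}=o(1)$. The identity $\langle Ph,v\rangle=\int hg\,d\nu$ holds for polynomials $h$. It extends to $h=q_1+Ps$ by Taylor approximation, because $\|v\|_{1/\tau}<\infty$. Hence
$$\langle q,v\rangle=\int q_1g\,d\nu+o(1)=\int\varphi_\theta'(0)\,g(\theta)\,d\nu+o(1).$$
By (19) and the Cauchy–Schwarz inequality,
$$|\langle q,v\rangle|\le C\sqrt{N\lambda(\beta+\log K)\log K}.\tag{20}$$

*Step 4: conclusion.* Since $v(0)=0$, we have $\langle Z,v\rangle=\langle u,v\rangle-\langle q,v\rangle$. The left side is at least $N/3$. By (17) and (20), $\beta+\log K\ge cN/(\lambda\log K)$. Lemma 8 then gives
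$$\beta\ge cK^{(d-1)/2}(\log K)^{-5}.$$

By (13) and (18), $\langle q,\psi_*-\Pi_2\psi_*\rangle=\langle q-\Pi_2q,\psi_*\rangle=o(1)$. Using $u=Z+q-c_*$, (7) and Lemma 7, we obtain
$$\langle u,\psi\rangle=\int P^2L_2\psi_*\,d\hat\nu+\langle Z,\psi_*-\Pi_2\psi_*\rangle+o(1)\ge ct^{d/4}\beta .$$

Let $\chi_t$ be the density of $N(0,I/t)$. Then $\psi(\theta)=(2\pi(1+1/t))^{d/2}\int\phi_\theta\chi_t$, so (7) gives $|\langle u,\psi\rangle|\le C\|u\|_\infty$. Since $t\asymp K/\log^2K$,
$$\|u\|_\infty\ge cK^{(3d-2)/4}(\log K)^{-5-d/2}.$$
Lemmas 1 and 2 give $\|\hat u-u\|_\infty\le CK^{d/4}$, which is of smaller order because $d\ge2$. Dividing by $\sqrt n$ proves the theorem. □
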